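# The Price of Feature Sampling in Random Forests of Linear Model Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

RaFFLE is a random forest of linear model trees that draws $q$ of the $p$ features at every node. Under three stopping rules, its error on linear data has been bounded by $O(\log(n)/n^\delta)$, where $n^\delta$ is the minimal node size. Only the size rule is an option of the algorithm, so we study the forest with minimal leaf size $n^\delta$ and without the other two rules. We assume fixed $p$, a positive BIC penalty, sufficient depth, bounded noise, and a design density bounded above and below. The bound remains valid. Over a suitable class of such densities it is the exact worst-case order, logarithm included, for all $p\ge3$, $q<p$, $0<\delta<1$ and any number of trees. On the designs that attain it, a tree that sees all features has error $O(\log(n)/n)$ with high probability. These designs vary with $n$, but for a fixed number of trees a single design attains the exponent $\delta$. For $\delta$ near one and a fixed number of trees, we also find the limiting worst-case exponent as the design approaches the uniform one. It has a threshold at $q=p/2$.

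*Keywords:* Convergence rate; Feature sampling; Linear model trees; Lower bound; Regression.

## 1 Introduction

Random forests (Breiman, 2001) average piecewise constant trees, which need many leaves to follow a linear trend. PILOT (Raymaekers et al., 2024) addresses this by letting each node fit a linear or piecewise linear function of one feature and pass on the residuals. The model is chosen by BIC. A run of linear fits involves no split and amounts to $L_2$ boosting (Bühlmann, 2006). RaFFLE (Raymaekers et al., 2025) averages bootstrapped PILOT trees, and offers each node only $q$ of the $p$ features.

Theorem 4 of Raymaekers et al. (2025) states that when the regression function $f$ is linear,
$$\mathbb E\|\hat f-f\|^2=O\big(\log(n)/n^{\delta}\big).\tag{1}$$
Their Condition 1 forbids splitting a node whose size is below $n^\delta$, or whose volume or predictor variances are below fixed thresholds. Only the size rule corresponds to a parameter of their algorithm. The bound allows for $n^{1-\delta}$ leaves, although one leaf can represent $f$, so it looks wasteful. It also suggests that $q$ affects only the constants and the required depth.

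Existing lower bounds do not settle either point. Tan et al. (2022), Cattaneo et al. (2022) and Tan et al. (2024) treat trees with constant leaves. Wang et al. (2026) separate greedy from lookahead linear model trees, but their trees fit a full multiple regression in each leaf. For CART forests, feature sampling has been viewed as a regularizer (Mentch and Zhou, 2020) and as a control problem (Mei et al., 2026). It costs a factor $p/q$ in the upper bound of Klusowski and Tian (2024). We are not aware of a published lower bound for RaFFLE.

We study RaFFLE with minimal leaf size $n^\delta$, for fixed $p$, a positive BIC penalty, bounded noise, and densities bounded above and below. The findings are as follows.

- With the volume rule, (1) improves to $O(\log^2(n)/n)$ at logarithmic depth. With the size rule alone, (1) still holds.
- With the size rule alone, $p\ge3$ and $q<p$, the bound (1) is attained in the worst case, whatever the number of trees. On the same designs a tree with $q=p$ has error $O(\log(n)/n)$ with high probability. Withholding one feature per node can thus cost a factor $n^{1-\delta}$, for any $0<\delta<1$.
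- For a fixed number of trees, one distribution attains the exponent $\delta$ at all large sample sizes.
- For $\delta$ near one and a fixed number of trees, the worst-case exponent over nearly uniform designs tends to $1-(1-\delta)\max\{0,\log_2(2-2q/p)\}$.

Section 2 specifies the forest and the designs. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The forest

We observe $n$ independent copies of $(X,Y)$ with $Y=f(X)+\varepsilon$ and $f$ linear. The noise is independent of $X$ and bounded, with mean zero and variance $\sigma^2>0$. The law $P$ of $X$ has a density $g$ on $[0,1]^p$ in the class $\mathcal G_A=\{g:1/A\le g\le A\}$. In every box the correlation matrix then has eigenvalues at least $A^{-4}$, so Condition 2 of Raymaekers et al. (2025) holds.

Each tree is grown on a bootstrap sample of size $n$. A node with $t$ cases is *offered* a fresh uniformly random set of $q$ features. The candidate models for its residuals are:

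- a constant (CON);
- a line in one offered feature (LIN);
- two constants (PCON) or two lines (PLIN) in one offered feature, separated by a knot.

A knot is *admissible* if both sides contain at least $n^\delta$ cases. This gives at most $n^{1-\delta}$ leaves, which is how the size rule enters the proof of (1). The node selects the least squares candidate that minimizes
$$t\log(\mathrm{RSS}/t)+\{1+\alpha(\nu-1)\}\log t,$$
where $\nu=1,2,5,7$ for CON, LIN, PCON, PLIN and $0<\alpha\le1$. Ties are broken arbitrarily. PCON and PLIN split the node, while CON and LIN produce one child with the same box.

We follow two conventions from the theory of Raymaekers et al. (2025). As in their Remark 1, CON does not end the recursion, and every path has $K$ steps. As in their Section 3.2, the running prediction is affine in each node. Thus only the output of a tree is truncated to the range of the training responses. The average of $M$ trees is $\hat f_M$, and $\|\cdot\|$ applied to functions is the norm of $L^2(P)$.

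### 2.2 Designs on which feature sampling creates splits

In a box with center $m$ and side lengths $h_j$, put $\xi_j=\sqrt{12}(x_j-m_j)/h_j$. Here we only need *slabs*, which are boxes that restrict $x_3$ alone. In all slabs $\xi_1$ and $\xi_2$ are the same functions.

For an integer $L\ge2$ let $b_k(x)=\binom Lk x^k(1-x)^{L-k}$ and
$$g_0(x_1,x_2)=\frac1L+\Big(1-\frac1L\Big)(L+1)\sum_{k=0}^L b_k(x_1)b_k(x_2).$$
This is a Bernstein copula density (Sancetta and Satchell, 2004), with values in $[1/L,L+1]$. The formulas for the beta and binomial means give $\mathbb E[\xi_2|x_1]=\rho\xi_1$ and $\mathbb E[\xi_1|x_2]=\rho\xi_2$ under $g_0$, where $\rho=(L-1)/(L+2)$. For functions with $|\phi|,|\psi|\le1/(40L)$, define
$$g(x)=g_0(x_1,x_2)+\phi(x_3)\xi_1+\rho\,\xi_2\{\phi(x_3)(\xi_1^2-1)-\psi(x_3)\xi_1\}.\tag{2}$$
Then $g\in\mathcal G_{2L}$, and $(X_2,\dots,X_p)$ is uniform.

In a slab, let $\bar\phi$, $\bar\psi$ and $\phi_1$ be the averages of $\phi$, $\psi$ and $\xi_3\phi$. There $X_1$ has density $1+\bar\phi\xi_1$. For $r=u_0+a\xi_1-b\xi_2+u_3\xi_3$, integrating (2) over the slab gives
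$$\begin{aligned}
\mathbb E[r|x_1]&=\text{const}+(a-\rho b)\xi_1+\{u_3\phi_1-\rho b(\bar\phi^2-\bar\psi)\}\frac{\xi_1}{1+\bar\phi\xi_1},\\
\mathbb E[r|x_2]&=\text{const}-\{b-\rho(1-\bar\psi)a\}\xi_2,\\
\mathbb E[r|x_3]&=u_0+u_3\xi_3+a\phi(x_3),
\end{aligned}\tag{3}$$
and $\mathbb E[r|x_j]$ is constant for $j\ge4$.

These formulas suggest what happens when $f=x_1-x_2$. The tree reduces its error $r$ by alternating LIN fits on features 1 and 2, which is slow when $\rho$ is near one. Meanwhile $r$ has a faint nonlinear regression on the irrelevant feature 3. This signal never wins if all features are offered. It wins when the feature whose turn has come is withheld, and then the node is split.

Such splits accumulate until the leaves have about $n^\delta$ cases. BIC then halts the alternation at $a\asymp\sqrt{\log(n)/n^\delta}$. Since $a$ stays positive, averaging over trees does not remove this error.

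## 3 Theoretical results

Constants $c,C>0$ may depend on $p,\alpha,\delta,A,f$ and the noise law, but not on $n,q,M,K$. All statements are for sufficiently large $n$.

In a node $T$ with $t$ cases, write $r=u_0+\sum_ju_j\xi_j$ for $f$ minus the running prediction, and $u=(u_1,\dots,u_p)$. With $\bar r$ the sample mean of $r$ in $T$, put
$$S(T)=\sum_{X_i\in T}(r(X_i)-\bar r)^2,\qquad w=\sqrt{\log(n)/t},\qquad w_n=\sqrt{\log(n)/n^\delta}.$$
The *gain* $\Delta$ of a model is the RSS of CON minus its own RSS. Knots are given by their relative position $y\in[0,1]$. We write $\Gamma_j(y)$ for the mean squared error of the best LIN approximation of $r$ on feature $j$ minus that of the best PLIN approximation with knot $y$, both under $P(\cdot|T)$.

### 3.1 The upper bound

For a box $U$, let $D(U)$ be the supremum, over boxes $B\subset U\times\mathbb R$, of the absolute difference between the number of bootstrap cases $(X_i,\varepsilon_i)$ in $B$ and its expectation. Call $U$ *$\kappa$-regular* if $D(U)\le\kappa\sqrt{nP(U)\log n}$.

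**Lemma 1.** *The following hold with constants depending only on $p$ and $A$.*

*(a) For a fixed box $U$ and $1\le x\le\sqrt{nP(U)}$, we have $\Pr\{D(U)>x\sqrt{nP(U)}\}\le Ce^{-cx^2}$.*

*(b) For $0<d<1$, let $G(\kappa,d)$ be the event that all boxes with $nP(U)\ge n^d/2$ are $\kappa$-regular. It fails with probability at most $Cn^{2p(1-d)-c\kappa^2}$.*

We fix $G=G(\kappa_1,\min\{\delta,1/4\})$, with $\kappa_1$ so large that $\Pr(G^c)\le n^{-2}$. The next lemma collects what we need about BIC.

**Lemma 2.** *On $G$, the following hold in every node.*

*(a) A selected model other than CON has $\Delta\ge c\log n$, and $\Delta\ge\Delta_{\mathrm{LIN},j}$ for all offered $j$. A selected split on $j$ has $\Delta\ge\Delta_{\mathrm{LIN},j}+c\log n$.*

*(b) No candidate's gain exceeds the selected gain by more than $C(1+S/t)\log n$.*

*(c) If $\max_j|u_j|\le1$, and the node and both sides of an admissible knot $y$ are $\kappa$-regular, then*
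$$\Big|\sqrt{\Delta_{\mathrm{PLIN},j,y}-\Delta_{\mathrm{LIN},j}}-\sqrt{nP(T)\Gamma_j(y)}\Big|\le C\kappa\sqrt{\log n}.$$

*(d) Suppose that $\max_j|u_j|\le1$, that $j$ is offered, and that $t\Gamma_j(y^*)\ge\log^2n$ for an admissible $y^*$. Then CON is not selected. If the selected model uses $j$, it is a split whose knot satisfies $\sqrt{\Gamma_j(y)}\ge\sqrt{\Gamma_j(y^*)}-Cw$.*

**Theorem 1.** *There is a constant $C_*\ge2$ such that for $K\ge C_*\log n$, all $g\in\mathcal G_A$, all $q$ and all $M$,*
$$\sup_x\mathbb E(\hat f_M(x)-f(x))^2\le C\frac{\log n}{n^\delta},\qquad \mathbb E\|\hat f_M-f\|^2\le C\,\mathbb E[\mathcal N]\frac{\log n}{n},$$
*where $\mathcal N$ is the number of leaves of one tree. This remains true if further rules forbid some splits.*

From now on we assume $K\ge C_*\log n$. Appendix A contains the proofs for this subsection.

**Remark 1.** If nodes of volume below a fixed $\eta>0$ cannot be split, at most $1/\eta$ splits occur at each depth. Then $\mathcal N\le1+K/\eta$, and the risk is $O(\log^2(n)/n)$ for $K\asymp\log n$. The results below concern the forest of Section 2.1, which has no such rule.

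### 3.2 The matching lower bound

Let $p\ge3$ and $f=x_1-x_2$. We need a function $\phi$ whose local averages are too small to cause splits on feature 1, but large enough to cause splits on feature 3. We use the Weierstrass-type sum
$$\omega_N(z)=\sum_{k\ge0:\ 2^k\le N^{1-\delta/2}}(N2^{-k})^{-1/4}\cos(2\pi2^kz),\qquad \sup|\omega_N|\le CN^{-\delta/8}.$$
For a function on an interval, let $\gamma(y)$ be the improvement in mean squared error of PLIN with knot $y$ over LIN, under the uniform law.

**Lemma 3.** *Let $\omega=\omega_N$ with $n\le N\le n^{1+\delta/4}$. If $\delta>9/10$, we also allow $\omega(z)=n^{-1/4}z^2$. There are an absolute constant $c_0\in(0,1/2)$ and $\zeta=\zeta(\delta)\in(0,\delta)$ such that on every interval of length $h\ge n^{\delta-1}/2$:*

*(i) the averages of $\omega$ and $\xi_3\omega$ are $O((nh)^{-1/4})$;*

*(ii) $nh\max\gamma\ge n^\zeta$, and $\gamma(y)\le\frac12\max\gamma$ for $y\notin[c_0,1-c_0]$.*

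*For $\omega_N$, part (ii) survives the addition of a constant and of any function with root mean square at most $n^{-1/3}$ on the interval.*

We now fix $L=L(p,\delta)$ so large that
$$\log(1/\rho)\le c_0\zeta/(80p^2).\tag{4}$$
A node is *balanced* if it is a slab in which $r=u_0+a\xi_1-b\xi_2+u_3\xi_3$, with
$$0<a,b\le1,\qquad \rho^2\le a/b\le\rho^{-2},\qquad |u_3|\le1.$$
It is *quiet* if moreover $|\bar\phi^2-\bar\psi|+|u_3\phi_1|\le t^{-1/2}\log^{1/4}n$. The root is balanced, with $a=b=12^{-1/2}$ and $u_3=0$.

**Lemma 4.** *Consider design (2). For each $z\in[0,1]$ there is an event $G_z\subset G$, determined by the sample and of probability at least $1-n^{-c}$, on which the following holds. Let $T$ be a balanced node whose interval contains $z$. Suppose that $T$ is quiet or that feature 1 is not offered. Then its children are balanced, and its step is one of the following:*

- *CON, which leaves $a,b,u_3$ unchanged;*
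- *LIN on feature 1 or 2, which leaves $u_3$ unchanged and gives new values with $\min(a',b')\ge\max\{\rho^2\min(a,b),\,cw\}$;*
- *a fit on feature 3, which leaves $a,b$ unchanged and gives $u_3=-a\phi_1+O(w)$ in each child.*

The *path of $z$* is the path of a fixed point with $x_3=z$. While its nodes are slabs, they contain every point with $x_3=z$.

**Lemma 5.** *On $G_z$, suppose the path of $z$ reaches a balanced node with $\min(a,b)\ge n^{-\zeta/8}$ and $|u_3|\le Ct^{-1/4}$. Suppose that on each of its subintervals containing $z$, of length $h\ge n^{\delta-1}/2$, the function $\phi$ satisfies Lemma 3(ii) and*
$$|\bar\phi^2-\bar\psi|+\phi_1^2\le C(nh)^{-1/2}.$$
*Then, with probability at least $1-n^{-c}$ over the later feature draws, all later nodes on the path are balanced and have $a\ge cw_n$.*

This leads to the main result.

**Theorem 2.** *Let $p\ge3$, $0<\delta<1$ and $f=x_1-x_2$. There are $A=A(p,\delta)$ and densities $g_n\in\mathcal G_A$ with the following properties.*

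*(a) If $q<p$, then for every $M$, with probability at least $1-n^{-c}$,*
$$\|\hat f_M-f\|^2\ge c\log(n)/n^\delta.$$

*(b) If $q=p$, then with probability at least $1-n^{-c}$ a given tree makes no split and has squared error at most $C\log(n)/n$.*

*If $\delta>9/10$, the $g_n$ can be polynomials whose degree and coefficients are bounded in $n$.*

Together, Theorems 1 and 2 give
$$\sup_{g\in\mathcal G_A}\mathbb E\|\hat f_M-f\|^2\asymp\frac{\log n}{n^\delta}\qquad\text{for all }q<p,\text{ uniformly in }M.$$
To obtain a single distribution we place the hard designs for different sample sizes on disjoint intervals, a familiar device for individual lower bounds (Györfi et al., 2002, Chapter 3). The additional difficulty is that the tree must be led to the right interval.

**Theorem 3.** *For $p,\delta,f,A$ as in Theorem 2, there is one density $g\in\mathcal G_A$ such that for all $q<p$, all $M$ and all large $n$,*
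$$\mathbb E\|\hat f_M-f\|^2\ge\frac{1}{M\,n^\delta\log^Cn}.$$
*This also holds if CON ends the recursion. Part (b) of Theorem 2 holds for this density.*

Appendix B contains the proofs for this subsection.

### 3.3 Nearly independent features

The designs above contain two strongly correlated features. If all dependence is weak, (1) can be improved, and the gain is governed by
$$\theta=\max\{0,\log_2(2-2q/p)\}.$$

**Theorem 4.** *There is $\delta_0<1$, depending only on $p$, $\alpha$ and the noise law, such that the following hold for $\delta_0<\delta<1$. The constants may also depend on $s$ and $\tau$.*

*(a) For every $s>0$ there is $\tau>0$ such that, if $|g-1|\le\tau$, then for all $q$ and $M$,*
$$\mathbb E\|\hat f_M-f\|^2\le Cn^{-1+(1-\delta)\theta+s}.$$

*(b) Let $q<p/2$, $0<\tau\le1/2$, $f=x_1$ and $g=1+\frac\tau p(2x_1-1)\sum_{j\ge2}x_j^2$. Then*
$$\mathbb E\|\hat f_M-f\|^2\ge\frac{c\,n^{-1+(1-\delta)\theta}}{M\log^{2p}n}.$$

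The threshold comes from a branching process. A node misses its most useful feature with probability $1-q/p$, and may then produce two children without making progress. The process is supercritical exactly when $q<p/2$. The proof is in Appendix C.

## 4 Conclusions

With a minimal leaf size as its only restriction on splits, RaFFLE has worst-case risk of exact order $\log(n)/n^\delta$ on linear data whenever $p\ge3$ and $q<p$. Feature sampling fragments the data, and BIC then leaves a bias of the same sign in nearly all fragments, so more trees do not help. The volume rule of Condition 1 changes the rate to nearly parametric, which is a reason to add it to the algorithm.

These results are asymptotic and do not measure the effect at practical sample sizes. We have not treated constant leaf sizes or the worst case for $p=2$. It also remains open whether the factor $1/M$ in Theorems 3 and 4(b) is needed.

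## Appendix

### A. Proofs for Section 3.1

**Proof of Lemma 1.** We use the inequality of Kiefer and Wolfowitz (1958). If $F_m$ is the empirical distribution function of $m$ independent vectors with any distribution function $F$, then $\Pr(\sqrt m\sup|F_m-F|>x)\le Ce^{-cx^2}$, with constants depending only on the dimension. By inclusion and exclusion, such a bound also holds for boxes.

(a) The number of original cases in $U$ is binomial. Apply Bernstein's inequality to this number, and then the Kiefer–Wolfowitz inequality conditionally on it. The discrepancy of the original sample is then at most $x\sqrt{nP(U)}/2$, except with probability $Ce^{-cx^2}$. Given the original sample, the bootstrap cases are independent draws from its empirical law. The same argument therefore bounds the difference between the two samples.

(b) The boxes in question have sides at least $n^{d-1}/(2A)$. Rounding one outward to a grid of mesh $n^{d-1}$ multiplies its probability by at most $C$ and cannot decrease $D$. Apply (a) to the at most $Cn^{2p(1-d)}$ grid boxes. ∎

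We record four consequences of $G$.

**(R1)** A box with at least $n^\delta$ cases has $nP(U)\ge n^\delta/2$. Otherwise we could enlarge it to a box with $nP(U)=n^\delta/2$, which is regular and so has too few cases.

**(R2)** A monomial of degree at most two in $(\xi,\varepsilon)$ is a mixture of box indicators, with a signed mixing measure of bounded variation. Its sum over the cases in $U$ therefore differs from its expectation by at most $CD(U)$. In a $\kappa$-regular node, sample moments are thus within $C\kappa w$ of population moments.

**(R3)** The population covariance of $\xi$ has eigenvalues in $[A^{-2},A^2]$. Hence $S\asymp t|u|^2$. In a $\kappa$-regular node, the projection of the noise vector on the affine functions has Euclidean norm at most $C\kappa\sqrt{\log n}$. If $u$ is bounded, the least squares coefficients of $r+\varepsilon$ on $(1,\xi_j)$ are within $C\kappa w$ of their population values.

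**(R4)** The noise takes both signs and the root is regular. So the training range contains $[\min f-c,\max f+c]$. Truncation therefore does nothing where $|r|\le c$, and elsewhere leaves an absolute error between $c$ and $|r|$.

**Proof of Lemma 2.** By (R2) and (R3), every candidate satisfies
$$\sigma^2t/2\le\mathrm{RSS}\le C(S+t).$$
If a model is preferred to one with smaller $\nu$, the ratio of their RSS values is at least $t^{\alpha/t}$. Its gain is then larger by at least $(\alpha\sigma^2/2)\log t$. Models with equal $\nu$ are ranked by gain. This proves (a).

The logarithm of the ratio of the selected RSS to any other is at most $6\log(t)/t$. This proves (b).

For (c), subtract from $r$ its population LIN fit on $j$, which changes neither term. By (R3), the empirical LIN fit now has norm $O(\kappa\sqrt{\log n})$. On each side of the knot, the norm of the fitted line differs from its population counterpart by $O(\kappa\sqrt{\log n})$. So the PLIN fit has norm $\sqrt{nP(T)\Gamma_j(y)}+O(\kappa\sqrt{\log n})$. The difference in gains is the squared distance between these two fits, which gives (c).

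For (d), parts (b) and (c) exclude CON and LIN on $j$. A selected split on $j$ gains no more than PLIN at the same knot. Applying (b) and (c) once more gives the inequality. ∎

**Proof of Theorem 1.** By Jensen's inequality it suffices to treat one tree. Truncated errors are bounded, so $G^c$ contributes $O(n^{-2})$. Fix a sample in $G$.

Let $\Pi$ project on the centered vectors in the selected model space, and let $|\cdot|$ be the Euclidean norm over the cases in the node. Up to a constant, the new error is $r-\bar r-\Pi r-\Pi\varepsilon$. Hence
$$\sum_{T'\text{ child of }T}S(T')\le S(T)-|\Pi r|^2+|\Pi\varepsilon|^2,\qquad |\Pi\varepsilon|^2\le C\log n.\tag{5}$$
The sample covariance of $\xi$ is well conditioned, so for some feature the LIN projection of $r-\bar r$ has squared norm at least $cS$. This feature is offered with probability at least $1/p$. When it is, Lemma 2(b) gives $|\Pi r|^2\ge cS-C\log n$. The left side of (5) therefore has conditional expectation at most $(1-c)S(T)+C\log n$.

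At the root $S\le Cn$. Iterating along the path of a point gives
$$\mathbb E\,S(\text{leaf})\le Cn(1-c)^K+C\log n\le C\log n.\tag{6}$$
Iterating over whole levels gives $\mathbb E\sum_{\text{leaves}}S\le C\,\mathbb E[\mathcal N]\log n$.

Every fit has an intercept in each child, so $\bar r=-\bar\varepsilon$ in each leaf. Consequently
$$\sup_Tr^2\le C(S(T)+\log n)/t.\tag{7}$$
Both claims follow from (R4), $t\ge n^\delta$ and $P(T)\le2t/n$. The argument never required a split to be available. ∎

### B. Proofs for Section 3.2

**Proof of Lemma 3.** Put $a_k=(N2^{-k})^{-1/4}$. On an interval of any length $h$, the average of $\cos(2\pi2^kz)$ against $1$ or $\xi_3$ is $O(\min\{1,(2^kh)^{-1}\})$. Summing over $k$ bounds the averages in (i) by $C(Nh)^{-1/4}$.

Rescale the interval to $[0,1]$, and let $v$ be $\omega_N$ minus its affine projection. Then $\gamma(y)$ is the squared norm of the PLIN projection of $v$. Let $y\le1/2$. By the preceding bound, the projection on $[0,y]$ has coefficients $O((Nhy)^{-1/4})$. The integrals of $v$ against affine functions over $[y,1]$ are minus those over $[0,y]$. With the symmetric argument for $y>1/2$, we get
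$$\gamma(y)\le C\min(y,1-y)^{1/2}(Nh)^{-1/2}.\tag{8}$$

Next let $\lambda_0$ be a large absolute constant, and choose $k$ with $\lambda=2^kh\in[\lambda_0,2\lambda_0)$. This term occurs in $\omega_N$ when $n$ is large. Let $\chi$ be its rescaled cosine. For $l\ne k$, the inner product of the $l$th cosine with $\chi$ is $O(1/\max\{\lambda,2^lh\})$. The affine projection of $\omega_N$ has size $O(a_k)$, so its inner product with $\chi$ is $O(a_k/\lambda)$. Thus
$$\int_0^1v\chi=a_k\{1/2+O(1/\lambda_0)\}\ge\tfrac14(Nh)^{-1/4}.$$
The indicator of $[0,y]$ is a PLIN function, so $|\int_0^yv|\le\sqrt{\gamma(y)}$. Integration by parts gives $|\int v\chi|\le2\pi\lambda\max\sqrt\gamma$. Therefore
$$\max\gamma\ge c(Nh)^{-1/2}.\tag{9}$$

The constants in (8) and (9) are absolute, and $nh(Nh)^{-1/2}\ge cn^{3\delta/8}$. This gives (ii) for any $\zeta\le\delta/4$, and for small $c_0$ even with $1/4$ in place of $1/2$. The allowed perturbation changes $\sqrt\gamma$ by at most $n^{-1/3}$, whereas $\max\sqrt\gamma\ge cn^{-5/16}$. So (ii) survives it.

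For the quadratic, (i) is immediate and
$$\gamma(y)=n^{-1/2}h^4\{1-y^5-(1-y)^5\}/180.\tag{10}$$
Then $nh\max\gamma\ge cn^{5\delta-9/2}$, and (ii) holds for $\zeta<5\delta-9/2$ and small $c_0$. ∎

**Proof of Lemma 4.** Consider all slabs whose interval contains $z$, together with their two parts on either side of a knot in any feature $j\ne3$. Let $G_z$ be the event that $G$ holds and that all these boxes with $nP(U)\ge n^\delta/2$ are $\kappa$-regular. The constant $\kappa$ is small and is chosen last.

Each such box lies in one of the $O(\log^2n)$ fixed boxes
$$\{|x_3-z|\le2^{-i},\ x_j\le2^{-l}\}\quad\text{or}\quad\{|x_3-z|\le2^{-i},\ x_j\ge1-2^{-l}\}$$
whose probability is at most $C$ times its own. Lemma 1(a) gives $\Pr(G_z^c)\le n^{-c}$.

By (3), the regression of $r$ on every offered feature $j\ne3$ is affine up to $o(w)$. By Lemma 2(c), a split on $j$ gains at most $C\kappa^2\log n$ more than LIN on $j$. Lemma 2(a) excludes it for small $\kappa$. For $j\ge4$ the LIN gain is itself at most $C\kappa^2\log n$, so LIN on $j$ is excluded too.

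Suppose LIN on feature 1 is selected. Its slope is $a-\rho b+O(\kappa w)$, and by Lemma 2(a) this is at least $cw$ in absolute value. For small $\kappa$ it follows that $\max(a,b)\ge cw/2$, so $b\ge\rho^2cw/2$. For $\kappa$ small enough, the new coefficient satisfies
$$a'=\rho b+O(\kappa w)\in[\rho^2b,b].$$
This gives the claims. Feature 2 is handled in the same way, since $\rho(1-\bar\psi)$ lies in a fixed compact subinterval of $(\rho^2,1)$.

After LIN or PLIN on feature 3, (3) and (R3) give $u_3=-a\phi_1+O(w)$ in each child. If PCON is selected, PLIN at the same knot gains at most $C\log n$ more, by Lemma 2(b). The two fits then differ by $O(w)$ in each child, so the same formula holds. In particular $|u_3|\le1$. ∎

**Proof of Lemma 5.** By Lemma 4 and induction, all later nodes are balanced, have $|u_3|\le Ct^{-1/4}$, and are quiet. Let $k_1=2\lceil2p^2\log(n)/c_0\rceil$. By (4), during the next $k_1$ steps
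$$\min(a,b)\ge\rho^{2k_1}n^{-\zeta/8}\ge n^{-\zeta/4}.$$

Call a node *large* if $nh\ge2n^\delta/c_0$. In a large node, all knots in $[c_0,1-c_0]$ on feature 3 are admissible. By (3) we have $\Gamma_3=a^2\gamma$, so $t\max\Gamma_3\ge n^{\zeta/2}/2$ during these steps. Lemma 2(d) now applies. CON is not selected when feature 3 is offered, and a selected fit on feature 3 is a split that multiplies $h$ by at most $1-c_0$.

Group the $k_1$ steps in consecutive pairs. Call a pair *successful* if both draws contain feature 3 and omit feature 1. Pairs succeed independently, with probability
$$\Big(\frac{q(p-q)}{p(p-1)}\Big)^2\ge p^{-2}.$$
A successful pair that starts in a large node contains a split. Indeed, its first step is either a split or LIN on feature 2. In the latter case LIN on feature 2 has zero gain at the second step, which must then be a split.

By Chernoff's inequality, at least $\log(n)/c_0$ pairs succeed with probability at least $1-n^{-c}$. The path then stops being large within $k_1$ steps, unless it has already ended. Until that time $\min(a,b)\ge n^{-\zeta/4}\ge w_n$. Afterwards $t\le Cn^\delta$, so by Lemma 4 every step that changes $a$ or $b$ leaves $\min(a,b)\ge cw\ge c'w_n$. ∎

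**Proof of Theorem 2.** Use (2) with $\psi=0$ and $\phi=\omega_n$. If $\delta>9/10$, we may take $\phi(z)=n^{-1/4}z^2$ instead.

(a) For one tree define
$$V(z)=\int(f-\hat f_1)(x)\,\xi_1\prod_{j\ne3}dx_j\quad\text{at }x_3=z,$$
with $\xi_1$ taken in the root. By Lemma 3, Lemma 5 applies at the root. With probability at least $1-n^{-c}$, the leaf of $z$ is therefore a slab with $a\ge cw_n$. By (6), (7), (R4) and Markov's inequality, truncation does not act in this leaf, except with probability $n^{-c}$. Outside these exceptions $V(z)=a\ge cw_n$.

Theorem 1 gives $\mathbb EV(z)^2\le Cw_n^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E(cw_n-V(z))_+\le Cw_nn^{-c'}$$
uniformly in $z$. Average over $z$ and over the trees, and apply Markov's inequality. With probability at least $1-Cn^{-c'}$,
$$\int_{[0,1]^p}(f-\hat f_M)\,\xi_1\,dx\ge cw_n/2.$$
Since $\int\xi_1^2\,dx=1$ and $g\ge1/A$, the claim follows.

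(b) Work on the intersection of the events $G_z$ for $z=0$ and $z=1$. Both sides of every admissible knot of the root are then $\kappa$-regular. Until feature 3 is used, Lemma 4 shows that the node is the whole cube, balanced and quiet, with $u_3=0$.

The slopes $a-\rho b$ and $b-\rho(1-\bar\psi)a$ add up to at least $(1-\rho)a/2$. So the best LIN fit has
$$\sqrt\Delta\ge(1-\rho)a\sqrt n/5-C\kappa\sqrt{\log n}.$$
Since $|\phi|\le(1-\rho)/40$, every model on feature 3 has
$$\sqrt\Delta\le(1-\rho)a\sqrt n/40+C\kappa\sqrt{\log n}.$$
If such a model were selected, Lemma 2(a) would force $(1-\rho)a\sqrt n\le C\kappa\sqrt{\log n}$. Its gain would then be at most $C\kappa^2\log n$, which contradicts Lemma 2(a) for small $\kappa$.

So no split occurs. For $q=p$ the bound (6) holds without the expectation, and (7) with $t=n$ finishes the proof. ∎

**Proof of Theorem 3.** *The design.* Let $I_j=(2^{-j},2^{1-j}]$, let $H>0$ be a small constant, and set $N_{j+1}=N_j^{1+\delta/4}$. Choose $N_1$ so large that $\sup|\omega_{N_j}|\le H^{j+1}$ for all $j$. On $I_j$ with $j\ge2$, put
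$$\phi=H^j+\omega_{N_j},\qquad\psi=H^{2j}+2H^j\omega_{N_j}.$$
On $I_1$ put $\phi=H$, and let $\psi$ be the constant that makes $\int\psi=(\int\phi)^2$. For small $H$ this defines a design (2). Its root is quiet, so the proof of Theorem 2(b) applies unchanged.

Let $J$ be the least index with $N_J\ge n$. Then $N_J\le n^{1+\delta/4}$ and $J\le C\log\log n$. Fix $z$ in the middle half of $I_J$ and work on $G_z$. Suppose the first $2J$ draws on its path contain feature 3 and omit feature 1. This has probability at least $p^{-2J}\ge\log^{-C}n$. During these steps Lemma 4 applies and $\min(a,b)\ge\log^{-C}n$.

*Reaching $I_J$.* We claim that for $j\le J$ the $j$th split lies within $n^{-3/4}$ of $2^{-j}$. By induction the current interval is $[0,v]$ with $|v-2^{1-j}|\le n^{-3/4}$. Except on a piece of length at most $n^{-3/4}$ at its right end, $\phi/H^j$ is within $2H$ of the indicator of $(2^{-j},v]$.

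For an exact step at the midpoint, the PLIN error is continuous in the knot and vanishes only at the midpoint. For small $H$, Lemma 2(d) therefore excludes CON, and shows that a selected fit on feature 3 is a split near the middle. Put $\ell=u_0+u_3\xi_3$. By (R3), the two fitted lines, extended over the node, are within $aH^j/10$ of $\ell$ and $\ell+aH^j$. This includes PCON, by the last paragraph of the proof of Lemma 4.

Let $U$ be the slab between the selected knot and $2^{-j}$. Move the knot to $2^{-j}$, which is admissible, and keep both lines. By (3), the expected squared residual on $U$ falls by at least $(aH^j)^2/2$. If $nP(U)\ge n^{1/4}$, then by (R2) the RSS falls by at least
$$nP(U)(aH^j)^2/2-C\sqrt{nP(U)\log n}>0.$$
This contradicts the choice of the knot, and proves the claim.

As in Lemma 5, each pair of steps contains a split until $J$ splits have occurred. So within $2J$ steps the path reaches a balanced slab whose endpoints are within $n^{-3/4}$ of those of $I_J$.

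*Inside $I_J$.* On subintervals of $I_J$ we have $\bar\phi^2-\bar\psi=\bar\omega_{N_J}^{\,2}$. A subinterval that contains $z$ and leaves $I_J$ has length at least $2^{-J-2}$. The fraction of it outside $I_J$ is then at most $n^{-3/4}\log^Cn$. This part changes the averages by $o(n^{-1/2})$, and perturbs $\phi$ by less than $n^{-1/3}$ in root mean square. Lemmas 3 and 4 now give all hypotheses of Lemma 5.

Thus, with probability at least $p^{-2J}-2n^{-c}$, every node on the path is a balanced slab with $a\ge cw_n$. If CON ends the recursion, the path is an initial segment of this one, so the same holds. An affine function with coefficient $a$ on $\xi_1$ exceeds $a/2$ in absolute value for a fixed fraction of the values of $x_1$. Using (R4) and integrating over $z$, we get
$$\mathbb E\|\hat f_1-f\|^2\ge c\,2^{-J}p^{-2J}w_n^2\ge n^{-\delta}\log^{-C}n.$$
Given the data, the trees are independent and identically distributed. The cross terms in the forest risk are therefore nonnegative, and
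$$\mathbb E\|\hat f_M-f\|^2\ge\mathbb E\|\hat f_1-f\|^2/M.\tag{11}$$
This completes the proof. ∎

### C. Proof for Section 3.3

**Proof of Theorem 4.** Take $A=2$ and $\delta_0\ge9/10$.

(a) By Theorem 1 it suffices to bound $\mathbb E\mathcal N$. By Lemma 2(a) and (5), we can fix a small $\kappa$ such that on $G\cap G(\kappa,\delta)$ every step other than CON lowers the total of $S$ by at least $c\log n$. By Lemma 1(b), this event fails with probability at most $n^{\delta-1}$ if $\delta_0$ is close enough to one. Since $\mathcal N\le n^{1-\delta}$, its failure contributes at most 1. Fix a sample in the event.

Now $S$ is nonincreasing along paths. Call a node *active* if $S>\tau^{-2}\log n$. An inactive node has at most $C\tau^{-2}$ leaves below it.

In every box, the first and second moments of $\xi$ are within $O(\tau)$ of those under the uniform law. In an active node this has three consequences, with constants independent of $\tau$:

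- LIN and PLIN on $j$ have $\Delta/t=u_j^2+O(\tau|u|^2)$.
- PCON on $j$ has $\Delta/t\le\frac34u_j^2+O(\tau|u|^2)$.
- After LIN or PLIN on $j$ in $T$, each child has $tu_j^2\le C\tau^2S(T)$.

Other steps cannot increase $tu_j^2$, so the last bound persists in all active descendants.

Call a draw in an active node a *hit* if it contains a designated feature maximizing $|u_j|$. Hits have probability $q/p$. For small $\tau$, Lemma 2(b) shows that a hit selects LIN or PLIN on a feature with $u_j^2\ge|u|^2/(2p)$. If two hits on a path select the same feature, $S$ therefore falls by a factor $C\tau^2$ between them. So the number of hits on a path is at most
$$h^*=p\Big(1+\frac{\log(Cn)}{\log(1/(C\tau^2))}\Big).$$

Choose $\theta<\theta'\le\min\{1,\theta+s/2\}$. Then $\mu=2^{1-\theta'}(1-q/p)<1$. Put $\lambda=(1-\mu)/2$, and give a node $T$ with $i$ hits above it the weight $P(T)^{\theta'}\lambda^i$. By concavity, the expected total weight of its children is at most $\mu+2\lambda=1$ times its own weight.

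Stop each path at its first inactive node or at depth $K$. The stopped nodes have expected total weight at most 1, and each has weight at least $\frac12n^{-(1-\delta)\theta'}\lambda^{h^*}$. Hence
$$\mathbb E\mathcal N\le C\tau^{-2}n^{(1-\delta)\theta'}\lambda^{-h^*}.$$
For small $\tau$ we have $\lambda^{-h^*}\le Cn^{s/2}$, which proves (a).

(b) Let $k=\lfloor(1-\delta)\log_2n\rfloor-2$ and fix a point $x$. With probability $(1-q/p)^k$, independently of the sample, the first $k$ draws on its path omit feature 1. Assume this, and work on $G$.

In a box that does not restrict $x_1$, the other features are independent and uniform. The regression of $r$ on each of them is an affine function plus a fixed positive multiple of $x_j^2$. By (R3), all $|u_j|$ stay below 1. As in (10),
$$\Gamma_j(y)=c\,h_j^4\{1-y^5-(1-y)^5\}.$$
Inductively, each of the first $k$ nodes has sides at least $n^{-1/10}$ and admissible midpoints. By Lemma 2(d), it is split within $C\sqrt w\le n^{-1/5}$ of a midpoint. The node $T$ at depth $k$ therefore has its faces within $kn^{-1/5}$ of those of a dyadic box $Q$ of volume $2^{-k}$ that does not restrict $x_1$. This distance is less than $n^{-1/11}$ times any side of $Q$. For a given $x$, there are at most $C\log^{p-2}n$ possible boxes $Q$.

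Let $Z(U)$ be the sum of the bootstrap noise values in $U$. Given the original data, $Z(Q)$ is a sum of independent bounded variables. Its variance is of order $n^\delta$, except on an event of probability $O(n^{-\delta})$. The Berry–Esseen theorem gives
$$\Pr\{|Z(Q)|\le n^{\delta/2}\log^{-p}n\}\le C\log^{-p}n.$$
Cover the faces of $Q$ by fixed boxes of relative thickness $2n^{-1/11}$. By Lemma 1(a), each has $D\le n^{\delta/2-1/23}$, except with probability $O(n^{-1})$. Then $|Z(T)-Z(Q)|\le Cn^{\delta/2-1/23}$. A union bound over $Q$ yields an event, determined by the sample and of probability $1-o(1)$, on which
$$|Z(T)|\ge\tfrac12n^{\delta/2}\log^{-p}n.$$

The residuals sum to zero in each leaf below $T$. So one of these leaves has $\sup|r|\ge|Z(T)|/t$. This leaf has probability at least $cP(T)$, and an affine function is at least half its maximum absolute value on a fixed fraction of a box. By (R4),
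$$\frac1{P(T)}\int_T(\hat f_1-f)^2\,dP\ge c\,n^{-\delta}\log^{-2p}n.$$
Taking expectations and integrating over $x$ gives
$$\mathbb E\|\hat f_1-f\|^2\ge c(1-q/p)^kn^{-\delta}\log^{-2p}n\ge c\,n^{-1+(1-\delta)\theta}\log^{-2p}n.$$
Inequality (11) completes the proof. ∎

## References

Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *The Annals of Statistics* 34, 559–583.

Cattaneo, M. D., J. M. Klusowski, and P. M. Tian (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kiefer, J. and J. Wolfowitz (1958). On the deviations of the empiric distribution function of vector chance variables. *Transactions of the American Mathematical Society* 87, 173–186.

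Klusowski, J. M. and P. M. Tian (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119, 525–537.

Mei, T., Y. Fan, M. Leng, and J. Lv (2026). CART random forests as sequential allocation over random opportunity sets: A stochastic-control theory of ensemble risk. arXiv:2605.26675.

Mentch, L. and S. Zhou (2020). Randomization as regularization: A degrees of freedom explanation for random forest success. *Journal of Machine Learning Research* 21(171), 1–36.

Raymaekers, J., P. J. Rousseeuw, T. Servotte, T. Verdonck, and R. Yao (2025). A powerful random forest featuring linear extensions (RaFFLE). arXiv:2502.10185.

Raymaekers, J., P. J. Rousseeuw, T. Verdonck, and R. Yao (2024). Fast linear model trees by PILOT. *Machine Learning* 113, 6561–6610.

Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20, 535–562.

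Tan, Y. S., A. Agarwal, and B. Yu (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *AISTATS*. arXiv:2110.09626.

Tan, Y. S., J. M. Klusowski, and K. Balasubramanian (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Wang, Y., H. McTavish, V. Babbar, M. Seltzer, and C. Rudin (2026). CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840.
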